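# Hard Output Constraints Make Explicit MPC Solutions Exponentially Large on Open Sets of Plants

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small an explicit solution to a linear MPC problem can be when outputs are subject to hard bounds. For every controllable single-input plant of order $n\ge3$ we construct two constrained outputs for which the number of critical regions grows exponentially with the horizon. For $n\ge4$ they can be chosen so that the number of distinct affine control laws does too. These bounds hold for all weights, and throughout a neighborhood of the plant and constraint data that does not depend on the horizon. They follow from bounds on any piecewise affine design that serves the maximal control invariant set scaled by $1-\varepsilon$. If direct feedthrough is allowed, then for each $\delta\in(0,1)$ there are open sets of data on which such a design needs at least a constant times $\varepsilon^{-(1-\delta)(n-1)/2}$ affine input sequences. For $n\ge7$ there are open sets on which it needs a constant times $\varepsilon^{-(1-\delta)}$ affine control laws. The exponents $(n-1)/2$ and $1$ are best possible.

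*Key words:* Predictive control; Constraints; Piecewise linear controllers; Invariant sets; Computational complexity

## 1 Introduction

The question considered here comes from explicit Model Predictive Control (MPC). The constrained linear quadratic problem is solved off-line as a multi-parametric quadratic program (mp-QP), and the result is stored as a piecewise affine (PWA) function of the state (Bemporad *et al.*, 2002). The algorithm of (Tøndel *et al.*, 2003) moves between neighboring critical regions, so its cost is essentially the number of regions times the work per region. Later solvers include (Columbano *et al.*, 2008) and (Arnström and Axehill, 2024). With such algorithms, the limiting factor is the size of the solution itself.

There are two reasons to hope that this size is manageable. First, observed counts are far below the combinatorial bound. For a double integrator with horizon 10, Tøndel *et al.* (2003) report 157 regions, against $3^{10}$ candidates in the method of (Seron *et al.*, 2000). They also suggest that some degeneracies can be avoided by slightly perturbing the problem, and one may ask whether exponential growth is an accident of the same kind. Second, an exact solution can be simplified by merging regions (Geyer *et al.*, 2008), by clipping (Kvasnica and Fikar, 2012), or by giving up optimality (Bemporad and Filippi, 2003; Jones and Morari, 2010).

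Exponential examples are known for parametric linear programs (Murty, 1980) and quadratic programs (Gärtner *et al.*, 2012; Li *et al.*, 2026). Closest to our construction are the sparse Klee–Minty inequalities of (Gärtner *et al.*, 2013) and the chaotic dynamic linear programs of (Nishimura and Yano, 1996). The idea of folding an interval by linear inequalities is taken from this literature. These examples concern exactly specified programs. To our knowledge, they have not been shown to persist under a perturbation of a time-invariant plant whose size is independent of the horizon, nor to restrict suboptimal controllers.

This paper shows that, with hard output constraints, neither perturbation nor simplification is a general remedy. For every controllable single-input plant of order $n$ and two suitably chosen outputs, we prove the following on a neighborhood of the data:

(i) For $n\ge3$, the mp-QP has at least a constant times $2^{(1-\delta)N}$ regions at horizon $N$, whatever the weights. Here $\delta\in(0,1)$ is fixed before the neighborhood is chosen.

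(ii) For $n\ge4$, the first input alone takes exponentially many distinct affine expressions, and no feedback with finitely many affine pieces respects the constraints on the whole maximal control invariant set.

(iii) In both cases, shrinking that set by the factor $1-\varepsilon$ still leaves a complexity that grows as a power of $1/\varepsilon$. With direct feedthrough we determine the worst-case power for input sequences and for polyhedral domains. For $n\ge7$ we also determine it for the first input.

## 2 From Linear MPC to a Counting Problem

Consider the system

$$x_{t+1}=Ax_t+Bu_t,\tag{1}$$

where $x_t\in\mathbb R^n$, $n\ge2$, the input is scalar and $(A,B)$ is controllable. The constraints are

$$u_{\min}\le u_t\le u_{\max},\qquad y_{\min}\le y_t\le y_{\max},\tag{2}$$

with negative lower bounds and positive upper bounds. We treat two forms of the output together, and attach an integer $r$ to each:

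$$\text{(S)}\quad y_t=Cx_{t+1},\ \ r=n-1;\qquad\qquad \text{(D)}\quad y_t=Cx_t+Du_t,\ \ r=n.$$

The **data** are the entries of $A,B,C$, of $D$ in form (D), and the bounds. Open sets of data allow all of these numbers to vary.

For $x_0=x$, MPC solves

$$\min\ x_N^TPx_N+\sum_{t=0}^{N-1}\left(x_t^TQx_t+Ru_t^2\right)\quad\text{s.t. (1), (2) for }0\le t<N,\tag{3}$$

with $R>0$ and $P,Q\succeq0$. Form (S) is the problem of (Tøndel *et al.*, 2003) with equal control and prediction horizons. The feasible states form a polyhedron. The optimal input sequence is continuous on it, and affine on each of finitely many polyhedral critical regions (Bemporad *et al.*, 2002). This remains true if a polyhedral constraint on $x_N$ is added.

**Definition 1** *A **plan** of length $N\le\infty$ from $x$ is an input sequence which, with $x_0=x$, satisfies (2) for $0\le t<N$. The set of states having such a plan is $X_N$.*

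The maximal control invariant set $X_\infty$ is closed and convex. By controllability it contains a neighborhood of the origin.

**Definition 2** *Let $0\le\varepsilon\le1/2$ and $1\le N\le\infty$.*

- *$\mathcal P(\varepsilon,N)$ is the least number of affine maps such that each $x\in(1-\varepsilon)X_\infty$ is taken by one of them to a plan of length $N$ from $x$.*
- *$\mathcal G(\varepsilon,N)$ is the least number of affine functions such that each $x\in(1-\varepsilon)X_\infty$ is taken by one of them to the first input of such a plan.*
- *$\mathcal F(\varepsilon,N)$ is the least number of inequalities defining a polyhedron $\Pi$ with $(1-\varepsilon)X_\infty\subseteq\Pi\subseteq X_N$.*

These numbers may be infinite. They do not decrease when $N$ grows or $\varepsilon$ shrinks, and they involve no cost function.

A PWA feedback that respects (2) forever from every state in $(1-\varepsilon)X_\infty$ uses at least $\mathcal G(\varepsilon,\infty)$ affine laws, however its regions are shaped. Suppose also that it is stored as a list of polyhedra with convex union, and respects (2) forever from that whole union. Then the list contains at least $\mathcal F(\varepsilon,\infty)$ inequalities.

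**Definition 3** *A set of data with two outputs is **universal** if every controllable pair $(A,B)$ of order $n$, with any input bounds, can be completed to an element of the set by a choice of outputs and output bounds.*

Below, $c$ and $K$ denote positive constants whose values may change between occurrences. They may depend on the data, but never on $\varepsilon$, $N$, time, or the sign sequences $\omega$ introduced next.

## 3 A Family of Output Constraints

Let $q$ be the delay operator and fix $\kappa>0$. The controller canonical form provides coordinates $x_t=(\xi_{t-n},\dots,\xi_{t-1})$ in which

$$u_t=\chi(q)\xi_t,\qquad \chi(q)=\kappa\det(I-qA).$$

We identify an initial state and an input sequence with the scalar sequence $\xi$. Label two outputs by $\sigma=\pm1$, and divide each by the absolute value of its lower bound. The resulting signals and lower bounds are

$$v_t^\sigma=h^\sigma(q)\xi_t=\sum_{i=0}^r h_i^\sigma\xi_{t-i},\qquad v_t^\sigma\ge-1.$$

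The coefficients depend continuously on the data. For fixed $(A,B)$ and $\kappa$, every pair $(h^+,h^-)$ of polynomials of degree at most $r$ can be realized.

Put $z_t=(\xi_{t-r},\dots,\xi_{t-1})^T$. If $h_0^\sigma h_r^\sigma\ne0$, solving for $\xi_{t-r}$ gives

$$z_t=F_\sigma z_{t+1}+e_1v_t^\sigma/h_r^\sigma,\tag{4}$$

where $F_\sigma$ is an invertible companion matrix and $e_1$ is the first unit vector. When $v_t^\sigma=-1$, this reads $z_t=f_\sigma(z_{t+1})$ with $f_\sigma(z)=F_\sigma z-e_1/h_r^\sigma$.

**Definition 4** *A **nominal pair** has the form*

$$h^\sigma(q)=(1-\sigma aq^d)\prod_{j=1}^m(1-\lambda_jq),\qquad d,m\ge1,\quad d+m=r,\tag{5}$$

*where $a\ge2$ and the $\lambda_j$ are distinct, closed under conjugation, and of modulus greater than one. It is a **folding pair** if, in addition, $a>2$, the number $\lambda:=\lambda_1$ is positive, $\lambda^d>2a$, and $|\lambda_j|>\lambda$ for $j\ge2$.*

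Given a nominal pair, define

$$s_t=\prod_{j}(1-\lambda_jq)\xi_t,\qquad S_t=(s_{t-d},\dots,s_{t-1})^T,\qquad w_{j,t}=\prod_{i\ne j}(1-\lambda_iq)\xi_{t-1}.$$

The $w_{j,t}$ determine the last $m$ entries of $z_t$, and $S_t$ then determines the others. Thus $(S_t,w_t)$ are linear coordinates for $z_t$, a conjugate pair counting as two real coordinates. We keep these coordinates when the pair is perturbed. For the nominal pair itself,

$$v_t^\sigma=s_t-\sigma as_{t-d},\qquad w_{j,t+1}=\lambda_jw_{j,t}+s_t.\tag{6}$$

The two lower bounds therefore say that $s_t\ge a|s_{t-d}|-1$.

By (6), the nominal $F_\sigma$ is block triangular. Its $w$-block is independent of $\sigma$ and has eigenvalues $1/\lambda_j$. Its $S$-block $G_\sigma$ is a cyclic shift with one entry multiplied by $\sigma/a$. Hence any product of $d$ matrices $G_\pm$ is diagonal with entries $\pm1/a$.

A **word** is a sequence $\omega=(\omega_0,\omega_1,\dots)$ of signs. Every word occurs as a sequence of active constraints.

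**Lemma 1** *For all pairs in a small neighborhood of a nominal pair, every product of $k$ matrices $F_\pm$ has norm at most $K\rho^k$, with common $K$ and $\rho<1$. For each word there is a unique bounded sequence $\xi(\omega)=(\xi_t)_{t\ge-r}$ with $v_t^{\omega_t}=-1$ for all $t\ge0$. It is bounded and depends continuously on the pair, both uniformly in $t$ and $\omega$. Near a folding pair it also satisfies*

$$-1+c\le v_t^{-\omega_t}\le3,\qquad t\ge0.\tag{7}$$

**Proof:** By the triangular form, all nominal products of some fixed length have norm less than $1/2$. These finitely many strict inequalities persist under perturbation and give the bound on products. The only bounded solution is then

$$z_t(\omega)=\lim_{k\to\infty}f_{\omega_t}\circ\cdots\circ f_{\omega_{t+k}}(0).$$

The convergence is uniform, which gives boundedness and continuity. For the nominal pair, $s_{t-d}=\omega_t(1+s_t)/a$. Therefore $|s_t|\le1/(a-1)$ and $v_t^{-\omega_t}=1+2s_t$. If $a>2$, these values lie in a compact subinterval of $(-1,3)$, and (7) follows by continuity. □

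In form (S) we complete $\xi(\omega)$ by $\xi_{-n}=0$. Its initial state is denoted by $x(\omega)$.

**Definition 5** *Let $\mathcal V$ be a small open neighborhood of a folding pair. The set $\mathcal O(\mathcal V)$ consists of the data with $(A,B)$ controllable such that, for some $\kappa>0$:*

1. *$(h^+,h^-)\in\mathcal V$, and $\chi$ and $h^+$ have no common root;*
2. *the upper bounds on $v^\pm$ exceed $3$;*
3. *the inputs along all the sequences $\xi(\omega)$ lie in one compact subinterval of $(u_{\min},u_{\max})$.*

This set is open, by Lemma 1 and because $h^+$ has constant degree on $\mathcal V$. It is universal: choose $\kappa$ so small that condition 3 holds throughout $\mathcal V$, and then choose outputs and bounds satisfying conditions 1 and 2.

For such data, $\xi(\omega)$ is an infinite plan. All its constraints other than $v_t^{\omega_t}\ge-1$ have slack at least $c$.

Coprimeness gives polynomials $b,b'$ of degree less than $n$ with $b\chi+b'h^+=1$. Hence $\xi_t=b(q)u_t+b'(q)v_t^+$ for $t\ge n-1$, and every plan of length $N$ satisfies

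$$|z_t|\le K,\qquad 2n\le t\le N.\tag{8}$$

**Example 1.** Take the delay line $x_t=(u_{t-3},u_{t-2},u_{t-1})$ in form (S), with

$$y_t^+=u_t-10u_{t-1}+21u_{t-2},\qquad y_t^-=u_t-4u_{t-1}-21u_{t-2},$$

and the bounds $|u_t|\le1$, $-1\le y_t^\pm\le4$. This is the folding pair with $d=m=1$, $a=3$, $\lambda=7$. Here $\chi=1$ and $|\xi_t(\omega)|\le1/12$, so the conditions of Definition 5 hold. □

## 4 Characterization of the Feasible Set

In (Tøndel *et al.*, 2003, Theorem 4), the boundary of the feasible set is recognized by an unbounded ray of Lagrange multipliers. We construct an infinite-horizon counterpart of such a ray for every word. The perturbation step follows the usual proof that exponential dichotomies are robust (Coppel, 1978).

**Lemma 2** *Fix a folding pair and numbers $a^{1/d}<\bar a<\lambda_-<\lambda<\lambda_+$. If $\mathcal V$ is small enough, the following hold for every pair in $\mathcal V$.*

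*(a) For every word there are row vectors $p_t$ and numbers $\mu_t$, $t\ge0$, such that*

$$p_{t+1}z_{t+1}-p_tz_t=\mu_tv_t^{\omega_t}\ \text{ for all sequences }\xi,\qquad |p_t|+|\mu_t|\le K\lambda_-^{-t},\tag{9}$$

*and such that $\mu_t\ge c|p_t|$ and $\mu_t\ge c\lambda_+^{-t}$.*

*(b) If $m\ge2$, there is $L\ge1$ such that, for words beginning with $L$ plus signs, (9) has a second solution with $\mu_0\le-c$ and $\mu_t\ge0$ for $t\ge1$.*

*(c) Let $m=1$, and let a sequence satisfy $v_t^{\omega_t}=0$ for $i\le t<k$. Then $|z_k|\le K\lambda_+^{k-i}|z_i|$. If also $p_iz_i=0$, then $|z_k|\le K\bar a^{\,k-i}|z_i|$.*

**Proof:** Consider first the folding pair itself. Put

$$M_j(t)=\sum_{k\ge0}(a/\lambda_j^d)^k\,\omega_{t+d}\,\omega_{t+2d}\cdots\omega_{t+kd},\qquad \mu_{j,t}=\lambda_j^{-t}M_j(t),$$

where the empty product is $1$, and define $p_{j,t}$ by

$$p_{j,t}z_t=\lambda_j^{1-t}w_{j,t}+a\sum_{i=0}^{d-1}\omega_{t+i}\,\mu_{j,t+i}\,s_{t+i-d}.$$

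Since $\mu_{j,t}=\lambda_j^{-t}+a\omega_{t+d}\mu_{j,t+d}$, the identity in (9) follows from (6). Since $a/\lambda^d<1/2$, we have $|M_j(t)|\le2$ and $M_1(t)\ge c$. For (a) we take $p_t=p_{1,t}$.

For (b), let $M_j^+=(1-a/\lambda_j^d)^{-1}$, choose $1<\theta<|\lambda_2|/\lambda$, and take

$$p_t=p_{1,t}-\operatorname{Re}\left(\theta\,\frac{M_1^+}{M_2^+}\,p_{2,t}\right).$$

Then $\lambda^t\mu_t-M_1(t)\to0$ uniformly in $\omega$, so $\lambda^t\mu_t\ge c$ beyond some fixed time $T$. For the word consisting only of plus signs,

$$\lambda^t\mu_t=M_1^+\left(1-\theta\operatorname{Re}\left[(\lambda/\lambda_2)^t\right]\right),$$

which is negative at $t=0$ and positive for $t\ge1$. For $t\le T$, these signs persist with a uniform margin if only the first $L$ signs are plus and $L$ is large.

We now perturb either solution. By (4), the identity in (9) is equivalent to

$$p_{t+1}=p_tF_{\omega_t},\qquad \mu_t=-p_te_1/h_r^{\omega_t}.$$

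Write $p_t=\zeta_t\hat p_t$, where $\hat p_t=(\alpha_t,1,\beta_t)$ lists the coefficients of $S$, of $w_1$, and of the remaining $w_j$. The recursion becomes $\hat p_{t+1}=\Psi_{\omega_t}(\hat p_t)$, where $\Psi_\sigma(\hat p)$ is $\hat pF_\sigma$ divided by its $w_1$-coefficient. That coefficient is $\zeta_{t+1}/\zeta_t$.

For the folding pair the coefficient equals $1/\lambda$, and the map is affine:

$$\Psi^0_\sigma(\alpha,\beta)=\big(\lambda\alpha G_\sigma+\text{an affine function of }\beta,\ \ \beta E\big),$$

where $E$ has the eigenvalues $\lambda/\lambda_j$, $j\ge2$. The solutions found above give uniformly bounded sequences $\hat p_t^0$, with $\mu_t/\zeta_t$ bounded away from zero.

Consider the linear part of this recursion with a bounded forcing term. Solve for $\beta$ forward from zero, which is possible with a uniform bound since $E$ is stable. Then solve for $\alpha$ backward from infinity, using that products of $d$ matrices $(\lambda G_\pm)^{-1}$ have norm $a/\lambda^d<1/2$. This defines a linear solution operator $\mathcal T_\omega$ on bounded sequences, with norm bounded uniformly in $\omega$. The sequence $\hat p^0+\Delta$ solves the perturbed recursion if

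$$\Delta=\mathcal T_\omega\left[\big((\Psi_{\omega_t}-\Psi^0_{\omega_t})(\hat p_t^0+\Delta_t)\big)_{t\ge0}\right].$$

As $\mathcal V$ shrinks, $\Psi_\sigma-\Psi_\sigma^0$ and its derivative tend to zero on bounded sets. The right side is then a contraction of the unit ball of $\ell^\infty$, and its fixed point tends to zero uniformly in $\omega$. Consequently, with $\zeta_0=1$, we have $1/\lambda_+\le\zeta_{t+1}/\zeta_t\le1/\lambda_-$, and $\mu_t/\zeta_t$ keeps its sign with a uniform margin. This proves (a) and (b).

For (c), the triangular form shows that nominal products of $k$ matrices $F_\pm^{-1}$ have norm at most $K\lambda^k$. For a fixed large $k$ this is less than $\lambda_+^k$. That inequality persists under perturbation and gives the first estimate.

If $p_iz_i=0$, then $p_tz_t=0$ for $i\le t\le k$ by (9), so $|w_{1,t}|\le K|S_t|$ uniformly on $\mathcal V$. Therefore $|S_{t+1}-G_{\omega_t}^{-1}S_t|$ is at most an arbitrarily small multiple of $|S_t|$. For small $\mathcal V$, any $d$ steps multiply $|S_t|$ by at most $\bar a^{\,d}$, which gives the second estimate. □

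With the solution from (a), define the affine function $g_\omega(x)=-p_0(z_0-z_0(\omega))$ of the initial state. Apply (9) to the difference between a plan from $x$ and $\xi(\omega)$, and sum over time. By (8), every plan of length $N\ge2n$ satisfies

$$\left|\sum_{t<N}\mu_t\left(v_t^{\omega_t}+1\right)-g_\omega(x)\right|\le K\lambda_-^{-N}.\tag{10}$$

All terms of the sum are nonnegative. For infinite plans the sum equals $g_\omega(x)$.

**Theorem 1** *Let $r\ge2$ and $0<\delta<1$. There is a universal open set of data, each element of which has a constant $c>0$ such that, for all $\varepsilon$ and $N$,*

$$\min\{\mathcal P(\varepsilon,N),\,\mathcal F(\varepsilon,N)\}\ \ge\ c\,\min\left\{\varepsilon^{-(1-\delta)(r-1)/2},\ 2^{(1-\delta)N}\right\}.$$

**Proof:** Let $\vartheta=\delta/3$, $m=1$ and $d=r-1$. Choose $a>2$ and $\lambda>0$ with $2a<\lambda^d<4^{1/(1-\vartheta)}$, and fix $\bar a\in(a^{1/d},\lambda)$. Choose $\lambda_\pm$ as in Lemma 2, so close to $\lambda$ that

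$$\lambda_+^{1-\vartheta}\,\bar a^{\,\vartheta}<\lambda_-.\tag{11}$$

The open set is $\mathcal O(\mathcal V)$, with $\mathcal V$ from Lemma 2.

By monotonicity we may assume that $N$ is finite. Let $k$ be the largest integer with $k\le N$ and $\lambda_-^{-k}\ge\varepsilon$, and let $l=\lfloor(1-\vartheta)k\rfloor$. The upper bound on $\lambda$ gives

$$2^{k+1}\ge\min\{\varepsilon^{-(1-\vartheta)d/2},\,2^N\}.$$

Both counts are at least one, since the linear independence of $h^+$ and $h^-$ implies $X_1\neq\mathbb R^n$. It therefore suffices to prove, for all large $k$, that

$$\mathcal P(\varepsilon,N)\ge2^l/(l+1)^n,\qquad \mathcal F(\varepsilon,N)\ge2^l.\tag{12}$$

*Plans.* Take any plan of length $N$ from $x=(1-\varepsilon)x(\omega)$. Since $g_\omega(x)\le K\varepsilon$, (10) and Lemma 2(a) give

$$0\le v_t^{\omega_t}+1\le K\lambda_-^{-k}\lambda_+^t,\qquad t<N.$$

Fix an integer $J$. For large $k$ we have $2n\le l+J\le N$. Iterating (4) backward from time $l+J$, and using (8) and Lemma 1, we obtain

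$$|z_t-z_t(\omega)|\le K\rho^J+K\lambda_-^{-k}\lambda_+^{l+J},\qquad t\le l,$$

with $K$ independent of $J$. By (11), this is as small as we wish if first $J$ and then $k$ is large. In view of (7), the plan then satisfies

$$\operatorname{sign}(v_t^--v_t^+)=\omega_t,\qquad t<l.$$

All $2^l$ sign patterns are thus forced at suitable states. If the input sequence is an affine function of $x$, so are these $l$ differences. Since $l$ affine functions on $\mathbb R^n$ have at most $(l+1)^n$ strict sign patterns, the first bound in (12) follows.

*Inequalities.* Let $(1-\varepsilon)X_\infty\subseteq\Pi\subseteq X_N$. Given $\omega$, form $\omega'$ by reversing all signs from time $k$ on. Let $\xi^\circ(\omega)$ be the average of $\xi(\omega)$ and $\xi(\omega')$, with initial state $x^\circ(\omega)$. Applying (10) to this plan and to the zero plan gives

$$g_\omega(x^\circ(\omega))\le K\lambda_-^{-k},\qquad g_\omega(0)\ge c.$$

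On the other hand, $g_\omega\ge-K\lambda_-^{-N}$ on $X_N$. Put $\theta=K_1\lambda_-^{-k}$ with a sufficiently large constant $K_1$. For large $k$ we have $\theta\le1$, and the identity

$$g_\omega((1+\theta)x)=(1+\theta)g_\omega(x)-\theta g_\omega(0)$$

shows that $(1+\theta)x^\circ(\omega)\notin\Pi$.

Suppose $\omega$ and $\tilde\omega$ differ at a time $i<l$. We claim that the midpoint of their two excluded points lies in $\Pi$. Let $\bar\xi$ be the average of $\xi^\circ(\omega)$ and $\xi^\circ(\tilde\omega)$, with initial state $\bar x$. By (7), all its constraints have slack at least $c$, except possibly the constraints $v_t^{\omega_t}\ge-1$ with $t<k$ and $t\ne i$.

Construct a correction $\Delta\xi$ with initial state $\big(\frac{1+\theta}{1-\varepsilon}-1\big)\bar x$, whose norm is at most $K\lambda_-^{-k}$, by the rules

$$\Delta v_t^{\omega_t}=0\ \ (t<k,\ t\ne i),\qquad \Delta v_i^{\omega_i}=-p_i\Delta z_i/\mu_i,\qquad \Delta\xi_t=0\ \ (t\ge k).$$

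These determine $\Delta\xi$ because $h_0^\pm\ne0$. By Lemma 2(a), $|\Delta z_{i+1}|\le K|\Delta z_i|$ and $p_{i+1}\Delta z_{i+1}=0$. Using Lemma 2(c) before and after time $i$,

$$\sup_t|\Delta\xi_t|\le K\lambda_-^{-k}\lambda_+^{i}\,\bar a^{\,k-i}\le K\left(\lambda_+^{1-\vartheta}\bar a^{\,\vartheta}/\lambda_-\right)^k.$$

This tends to zero by (11), and the correction does not change the constraints that lack slack. Hence $\bar\xi+\Delta\xi$ is an infinite plan for large $k$. It follows that $(1+\theta)\bar x\in(1-\varepsilon)X_\infty\subseteq\Pi$, as claimed.

Choose one word for each prefix of length $l$. Each of the $2^l$ excluded points violates an inequality of $\Pi$. No two violate the same one, since their midpoint would violate it too. □

**Example 1 (cont'd).** The upper bound on $\lambda$ was used only for the exponent of $\varepsilon$. The delay line therefore has $\mathcal P(0,N)\ge c\,2^{(1-\delta)N}$ for each $\delta\in(0,1)$. So do all data in a neighborhood that depends on $\delta$ but not on $N$. □

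## 5 The First Control Move

Only the first input of a plan is applied, and many regions may share it. Theorem 1 therefore leaves open that the feedback law is simple. To exclude this, we show that the first input is forced on a set that is not concentrated near any hyperplane.

Let $\nu$ be the distribution of $z_0(\omega)$ when the signs $\omega_t$ are independent and fair.

**Definition 6** *A pair has **exponent** $\gamma$ if there is $K$ such that*

$$\nu\{z:|\ell z-b|\le\eta\}\le K\eta^\gamma$$

*for all unit row vectors $\ell$, all real $b$ and all $\eta>0$.*

Estimates of this kind are known for self-similar measures (Kleinbock *et al.*, 2004). We need a form that survives perturbation.

**Lemma 3** *(a) Every folding pair has a neighborhood in which all pairs have a common exponent $\gamma\in(0,1)$.*

*(b) If a nominal pair has exponent $\gamma_0$ and $0<\gamma<\gamma_0$, then all nearby pairs have exponent $\gamma$.*

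**Proof:** By Lemma 1, $|z_0(\omega)|\le K_0$ for all nearby pairs and all words. For a finite word $I$ of length $k$, let $f_I$ be the corresponding composition of maps, and write

$$\ell f_I(z)-b=\ell_Iz-b_I.$$

Take $k$ so large that $|\ell_I|\le K\rho^k\le1/2$. By invertibility, $|\ell_I|\ge\eta_0$ for some $\eta_0>0$ independent of $\ell$ and $I$. Call $I$ *cut* if $|b_I|\le(K_0+1)|\ell_I|$, and put

$$\Theta=\sup_{\ell,b}\ 2^{-k}\sum_{I\text{ cut}}|\ell_I|^{-\gamma}.$$

The sum is upper semicontinuous jointly in $\ell$, $b$ and the pair, and it vanishes for large $|b|$. Thus $\Theta<1$ is an open condition on the pair.

This condition implies the estimate of Definition 6 with right side $(\eta/\eta_0)^\gamma$. The estimate is trivial for $\eta\ge\eta_0$. If $\eta<\eta_0$, words that are not cut contribute nothing, so

$$\nu\{|\ell z-b|\le\eta\}=2^{-k}\sum_{I\text{ cut}}\nu\{|\ell_Iz-b_I|\le\eta\}.$$

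The slabs on the right have half-width $\eta/|\ell_I|\ge2\eta$. Induction over dyadic ranges of $\eta$ bounds the right side by $\Theta(\eta/\eta_0)^\gamma$.

It remains to obtain $\Theta<1$ for the given pair. If $\omega$ begins with a cut word $I$, then

$$|\ell z_0(\omega)-b|\le(2K_0+1)|\ell_I|\le K\rho^k.\tag{13}$$

In case (b), this gives

$$\Theta\le K\sup_{\ell,b}\int_{|\ell z-b|\le K\rho^k}|\ell z-b|^{-\gamma}\,d\nu\le K\rho^{k(\gamma_0-\gamma)},$$

which is less than one for large $k$.

In case (a), consider the span of the differences of the points $z_0(\omega)$. It is invariant under $F_+$. By (7), reversing $\omega_0$ changes $z_0(\omega)$ by a nonzero multiple of $e_1$. Since $e_1$ is cyclic for $F_+$, the span is $\mathbb R^r$. The set of points $z_0(\omega)$ therefore has positive width. For large $k$, (13) shows that for each $(\ell,b)$ some word is not cut. Then $\Theta\le(1-2^{-k})\eta_0^{-\gamma}$, which is less than one for small $\gamma$. □

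A larger exponent is found at a limit of folding pairs, where $\nu$ lies on a quadric surface. The calculation is a version of the classical expansion of a parabola in iterated tent maps, see for instance (Yarotsky, 2017).

**Lemma 4** *Let $d\ge4$, $m=3$, $a=2$, $\lambda_1=4^{1/d}$ and $\lambda_{2,3}=\lambda_1\exp(\pm2\pi\mathrm i/d)$. This nominal pair has every exponent $\gamma_0\in(0,1)$.*

**Proof:** The relation $s_{t-d}=\omega_t(1+s_t)/2$ gives

$$s_{-l}=\sum_{k\ge1}2^{-k}\,\omega_{d-l}\,\omega_{2d-l}\cdots\omega_{kd-l},\qquad 1\le l\le d.$$

Hence $s_{-1},\dots,s_{-d}$ are independent and uniform on $[-1,1]$. Squaring the same relation gives $2s_t=4s_{t-d}^2-s_t^2-1$. Since $\lambda_j^d=4$, the bounded solution of (6) telescopes:

$$w_{j,0}=-\sum_{t\ge0}\lambda_j^{-t-1}s_t=-\frac12\sum_{l=1}^d\lambda_j^{l-1}s_{-l}^2+\text{const}.$$

Up to an additive constant, a real linear form in $z_0$ is therefore

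$$\sum_{l=1}^d\left(\alpha_ls_{-l}+\beta_ls_{-l}^2\right),\qquad \beta_l=\lambda_1^l\left(b_0+b_1\cos\frac{2\pi l}d+b_2\sin\frac{2\pi l}d\right).$$

Here $\alpha$ and $\mathbf b=(b_0,b_1,b_2)$ are linear coordinates for the form, so we may normalize $|\alpha|+|\mathbf b|=1$.

If $|\mathbf b|$ is below a small fixed threshold, one summand has derivative of absolute value at least $c$ on $[-1,1]$. The form then has a uniformly bounded density.

Otherwise, note that at most two of the $\beta_l$ vanish, because a line meets a circle in at most two points. As $d\ge4$, compactness shows that at least two of the $|\beta_l|$ exceed some fixed $c$. Each of the corresponding summands has a density at most $K|y-y_0|^{-1/2}$, for some $y_0$, supported on an interval of bounded length. These densities are uniformly bounded in $L^p$ for each $1\le p<2$. By Young's inequality, the density of the whole form is uniformly bounded in $L^p$ for each $1\le p<\infty$.

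In both cases, Hölder's inequality bounds the probability of an interval of length $2\eta$ by $K\eta^{1-1/p}$. □

**Theorem 2** *Let $r\ge3$. There are $\gamma>0$, $\lambda_->1$ and a universal open set of data, each element of which has a constant $c>0$ such that, for all $\varepsilon$ and $N$,*

$$\mathcal G(\varepsilon,N)\ge c\,\min\{\varepsilon^{-\gamma},\ \lambda_-^{\gamma N}\}.$$

*In particular, $\mathcal G(0,\infty)=\infty$. If $r\ge7$, any $\gamma\in(0,1)$ can be prescribed.*

**Proof:** For the first statement, take any folding pair with $m=2$ and apply Lemma 3(a). If $r\ge7$ and $\gamma$ is prescribed, take $d=r-3$. By Lemmas 3(b) and 4, all pairs near the pair of Lemma 4 have exponent $\gamma$. They include folding pairs, obtained by slightly increasing first $a$, then $\lambda_1$, and then $|\lambda_2|=|\lambda_3|$.

In either case, fix $\bar a$ and $\lambda_\pm$, and take a neighborhood $\mathcal V$ of the folding pair on which Lemma 2 holds and all pairs have exponent $\gamma$. Consider data in $\mathcal O(\mathcal V)$. We may assume $2n\le N<\infty$. Put $\eta=\max\{\varepsilon,\lambda_-^{-N}\}$.

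We first define a random plan. Let $\omega$ begin with $L$ plus signs and continue with independent fair signs. Then $z_L(\omega)$ has distribution $\nu$, and $z_1(\omega)$ is a fixed invertible affine function of it.

Reversing $\omega_0$ changes only the entry $\xi_{-r}$ of $\xi(\omega)$. By (7), it changes that entry by at least some fixed amount $2\tau_0>0$. Let $\bar\xi$ be the average of these two sequences, with an independent uniform number $\tau\in[-\tau_0,\tau_0]$ added to $\xi_{-r}$. This is a convex combination of two infinite plans, so its initial state $\bar x$ lies in $X_\infty$. Moreover, $(\bar\xi_{-r},\dots,\bar\xi_0)$ is a fixed invertible affine function of $(\tau,z_L(\omega))$.

Take any plan $\xi$ of length $N$ from $(1-\varepsilon)\bar x$, and put $\Delta\xi=\xi-\bar\xi$. Then $\Delta v_t^{\omega_t}\ge0$ for $1\le t<N$. For each of the solutions in Lemma 2(a) and (b), summing (9) and using (8) gives

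$$\mu_0\,\Delta v_0^+\le p_N\Delta z_N-p_0\Delta z_0\le K\eta.$$

One solution has $\mu_0\ge c$ and the other has $\mu_0\le-c$. Thus $|\Delta v_0^+|\le K\eta$. Since the initial states differ by at most $K\varepsilon$ and $h_0^+\ne0$, we conclude that

$$|u_0-\bar u_0|\le K\eta.\tag{14}$$

Now fix any affine function $\varphi$, and consider

$$\bar u_0-\varphi((1-\varepsilon)\bar x).$$

This is an affine function of $(\bar\xi_{-r},\dots,\bar\xi_0)$. Its coefficient of $\bar\xi_0$ is $\kappa$, whatever $\varphi$ is. As a function of $(\tau,z_L(\omega))$, it therefore has a gradient of norm at least $c$, independently of $\varphi$.

Either the $\tau$-component or the $z_L$-component of this gradient has norm at least $c/2$. Condition on the other variable. The probability that $u_0=\varphi((1-\varepsilon)\bar x)$ satisfies (14) is at most $K\eta$ in the first case, and at most $K\eta^\gamma$ in the second.

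A family of affine functions as in Definition 2 must contain, for every outcome, a member satisfying (14). It therefore has at least $c\,\eta^{-\gamma}$ members. □

## 6 Off-Line Complexity of Explicit MPC

We now return to problem (3). In form (S), Theorem 1 requires $n\ge3$ and Theorem 2 requires $n\ge4$.

**Corollary 1** *For data as in Theorem 1 and any weights, the solution of (3) has at least $c\,2^{(1-\delta)N}$ full-dimensional critical regions. For data as in Theorem 2, its first input takes at least $c\,\lambda_-^{\gamma N}$ distinct affine expressions.*

*If $x_N$ is also required to lie in any polyhedron containing the origin, including $\{0\}$, the respective counts are at least $c\Lambda^N$ for all large $N$. Here $\Lambda>1$ and $c$ do not depend on the weights or the terminal polyhedron.*

**Proof:** Suppose the feasible set contains $(1-\varepsilon)X_\infty$. It is then full-dimensional and is covered by the closures of the full-dimensional critical regions. By continuity of the optimizer, the two counts are at least $\mathcal P(\varepsilon,N)$ and $\mathcal G(\varepsilon,N)$. Without a terminal constraint we take $\varepsilon=0$.

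With a terminal constraint, let $\xi$ be an infinite plan from $x\in X_\infty$. For a small constant $\alpha>0$, put

$$\varepsilon=(1+\alpha)^{-(N-3n)},\qquad \theta_t=\min\{1,\ \varepsilon(1+\alpha)^{\max(t-2n,0)}\}.$$

The sequence $(1-\theta_t)\xi_t$ starts at $(1-\varepsilon)x$ and has $x_N=0$. Each of its constrained signals is $1-\theta_t$ times the original signal, plus an error.

The error vanishes for $t\le2n$. For later times it is at most $Kn\alpha\theta_t$, by (8) and because $0\le\theta_t-\theta_{t-i}\le n\alpha\theta_t$ for $0\le i\le n$. The scaling creates slack at least $c\theta_t$. For small $\alpha$ the new sequence is therefore a plan, and the feasible set contains $(1-\varepsilon)X_\infty$. Since $\varepsilon$ is exponentially small in $N$, Theorems 1 and 2 give the result. □

Tolerating small constraint violations has the same price as shrinking the domain. Suppose a PWA feedback $\varphi$ keeps all signals within $1+\varepsilon$ times their bounds, from every state in $X_\infty$. Then $x\mapsto\varphi((1+\varepsilon)x)/(1+\varepsilon)$ respects the exact bounds from $(1-\varepsilon)X_\infty$. Hence $\varphi$ has at least $\mathcal G(\varepsilon,\infty)$ affine laws.

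Finally we give matching upper bounds. They combine classical polytope approximation (Dudley, 1974; Bronshteyn and Ivanov, 1975) with interpolation between vertices (Gutman and Cwikel, 1986).

**Theorem 3** *For all controllable single-input data, with any number of outputs, and $0<\varepsilon\le1/2$,*

$$\mathcal P(\varepsilon,\infty),\ \mathcal F(\varepsilon,\infty)\le K\varepsilon^{-(n-1)/2},\qquad \mathcal G(\varepsilon,\infty)\le K/\varepsilon.$$

*In form (S) with $n=2$, both $\mathcal P(0,N)$ and $\mathcal F(0,N)$ are at most $KN$.*

**Proof:** Scaling an infinite plan by $1-\varepsilon$ leaves slack $c\varepsilon$ in every constraint. Changing $\xi_0$ alone then moves $u_0$ to a fixed grid of mesh proportional to $\varepsilon$, without violating any constraint. This proves the bound on $\mathcal G$.

A direction in which $X_N$ is unbounded produces zero outputs under zero input. Such directions form a subspace that does not affect plans. We factor it out, which can only lower the dimension, and assume that $X_\infty$ is compact.

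Dudley's theorem states that a convex body in $\mathbb R^n$ is contained in a polytope at Hausdorff distance at most $\varepsilon$ with $O(\varepsilon^{-(n-1)/2})$ facets. Since the origin is interior to $X_\infty$, rescaling gives the bound on $\mathcal F$.

For $\mathcal P$, surround $X_\infty$ by a cube whose boundary is at distance at least one from it. Triangulate that boundary into $O(\eta^{-(n-1)})$ simplices of diameter at most $\eta\le1$. Let $z^*$ be the point of $X_\infty$ nearest to a vertex $z$, and let $n_z=z-z^*$. Define a map $\Gamma$ on the cube which fixes the origin, sends each vertex $z$ to $z^*$, and is affine on the cone over each simplex.

Both $z\mapsto z^*$ and $z\mapsto n_z$ are nonexpansive, and $n_z$ is an outer normal at $z^*$. For vertices $z,\tilde z$ of one boundary simplex, it follows that

$$n_z^T(z^*-\tilde z^*)\le(n_z-n_{\tilde z})^T(z^*-\tilde z^*)\le\eta^2.$$

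Thus every point $y$ of that simplex satisfies $n_z^T\Gamma(y)\ge n_z^Tz^*-\eta^2$. It also satisfies $n_z^Ty\ge n_z^Tz^*$, because $|n_z|\ge\eta$. On the other hand, $n_z^Tx\le n_z^Tz^*-c\varepsilon$ for $x\in(1-\varepsilon)X_\infty$.

Choose $\eta^2$ to be a small multiple of $\varepsilon$. On the boundary of the cube, the straight homotopy between $\Gamma$ and the identity then avoids $(1-\varepsilon)X_\infty$. By invariance of the Brouwer degree, the image simplices cover this set, and the full-dimensional ones suffice. On each of these, interpolate infinite plans chosen at its vertices. This proves the bound on $\mathcal P$.

In form (S), $X_{N+1}$ is obtained from $X_N$ by intersecting with the output constraints, adding a segment, and taking a linear preimage. In the plane, these operations add a bounded number of inequalities. Hence $X_N$ has $O(N)$ edges, and triangulation and interpolation complete the proof. □

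Consequently, in form (D) the worst-case exponent of $1/\varepsilon$ is exactly $(n-1)/2$ for $\mathcal P$ and $\mathcal F$. For $\mathcal G$ it is exactly $1$ when $r\ge7$, in both forms. These exponents are approached on open sets of data. In form (S), order three is the smallest order at which the constraints alone can force exponentially many affine plans.

## 7 Conclusions

For every controllable single-input plant of order at least three, two hard output constraints can force the explicit MPC solution to grow exponentially with the horizon. The growth persists under all sufficiently small changes of the plant and the constraints, and under any change of the weights. From order four on, it can be forced in the first control move, so merging regions does not remove it. On these sets of data, every mp-QP solver that lists the regions needs exponential time.

The results concern suitably chosen outputs, and the open sets may be small. The difficult states lie near the boundary of the maximal control invariant set, and the bounds in $\varepsilon$ quantify what is gained by giving them up. The bounds count affine pieces and inequalities, so they do not restrict on-line optimization or other implicit representations. In form (S), the worst-case exponent for $\mathcal P$ and $\mathcal F$ lies between $(n-2)/2$ and $(n-1)/2$, and its exact value remains open.
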